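\documentclass[letter,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bY}{\mathbf{Y}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\inr}{inr}

\title{Random Search Is Optimal When Only the Level Sets\\ Are Well Conditioned}
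\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A comparison-based optimizer sees nothing of an objective except its sublevel sets. Golovin et al.\ used the geometry of these sets to show that a simple random search, Gradientless Descent (GLD), minimizes monotone transforms of convex functions with condition number $Q$ in $\widetilde O(nQ\log(R/\epsilon))$ evaluations, and they argued that the factor $nQ$ is inherent. On that class, comparisons are now known to suffice for the accelerated rate $n\sqrt Q$. We prove that $nQ$ is the right answer once conditioning is measured on the sublevel sets themselves. Even if every sublevel set is an ellipsoid with condition number at most $Q$, every randomized algorithm needs $\Omega(nQ\log(R/\epsilon))$ comparisons when $Q\log Q\le n$. In higher dimension the same bound holds for exact function values. We match it up to a constant factor with a random search that moves to the better of two Gaussian samples. This algorithm needs no smoothness, only convex sublevel sets of aspect ratio at most $\sqrt Q$, and on objectives of latent dimension $k$ its query count does not depend on $n$. It also follows that $\beta$-smooth quasi-convex functions without plateaus take $\Theta(n\beta R^2/\epsilon)$ comparisons in high dimension, against $\widetilde\Theta(n\sqrt{\beta R^2/\epsilon})$ for convex ones.
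\end{abstract}

\section{Introduction}

We study the number of queries needed to minimize $f:\R^n\to\R$ when a query either evaluates $f$ at a point or compares its values at two points. Algorithms that use only comparisons behave identically on $f$ and on every increasing transform of $f$. They apply when the objective is a preference with no numerical scale, and their performance depends only on the family of sublevel sets.

The simplest such algorithms take a random step and keep it if it helps. On smooth, strongly convex functions with condition number $Q$, about $nQ$ iterations halve the error \cite{SMG13,BGR20,SKM21}. Golovin, Karro, Kochanski, Lee, Song and Zhang \cite{GKK19} gave a geometric account of this rate for their Gradientless Descent (GLD): each sublevel set contains a large tangent ball, which a random step hits with constant probability. They also showed that a single rotationally symmetric step cannot do much better, and offered this as evidence that gradientless methods need $\Omega(nQ)$ evaluations.

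For monotone transforms of convex functions, that conclusion turned out to be false. Richt\'arik and Mahran \cite{RM26} minimize $\beta$-smooth convex functions with $\widetilde O(n\sqrt{\beta R^2/\epsilon})$ comparisons, where $R$ bounds the initial distance to a minimizer. This nearly matches a lower bound of Dorn et al.\ \cite{DDL26} for exact values. With restarts, their method halves the distance to the minimizer of a strongly convex function in $\widetilde O(n\sqrt Q)$ comparisons.

The accelerated analysis relies on the values of a convex function hidden behind the comparisons. That is more than an assumption on the shape of each sublevel set, since a nested family of convex sets need not come from any convex function \cite{dF49}. Scheinberg and Xiong \cite{SX26} have therefore asked for a theory stated directly in terms of the level sets. The available upper bounds combine normalized gradient descent \cite{Nes84,HLS15} with normals estimated from comparisons \cite{ZL24}. For sufficiently regular level sets, they reach a level set within distance $\rho$ of the minimizer in $\widetilde O(nR^2/\rho^2)$ comparisons \cite{GAL24,SX26}. The lower bounds are much weaker. Counting gives $\Omega(n\log(R/\epsilon))$ comparisons \cite{TG06,JNR12}, and \cite{SX26} prove that $\Omega(R^2/\rho^2)$ normals are needed by methods that stay in the span of the normals they have seen. These results leave open the question behind \cite{GKK19}: if all we know is that the sublevel sets are well conditioned, can anything beat random search?

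\subsection{Our contributions}

We show that nothing can. Our lower bound holds under a very strong reading of ``well conditioned'', and our upper bound under a very weak one.

\begin{theorem}[Informal Restatement of Theorems~\ref{thm:lower} and~\ref{thm:pair}]
Let $Q$ exceed an absolute constant, let $Q\log Q\le n$, and let $Q^4\le R/\epsilon\le e^{e^n}$. The randomized complexity of finding a point within $\epsilon$ of the minimizer is
\[\Theta\big(nQ\log(R/\epsilon)\big)\ \text{comparisons}\]
on each of the following classes of continuous functions without plateaus:
\begin{itemize}
\item functions whose sublevel sets are ellipsoids with condition number at most $Q$;
\item functions whose sublevel sets are convex with aspect ratio at most $\sqrt Q$.
\end{itemize}
If $n\ge Q^3\log^2Q$, the complexity is the same with exact function values.
\end{theorem}

The lower bound is our main result. It allows unlimited memory and computation, and queries anywhere in $\R^n$. Each sublevel set of the hard function is also a sublevel set of a convex quadratic on which the rate $n\sqrt Q$ is available. Acceleration thus depends on how the level sets fit together, and their individual shapes do not secure it.

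The matching algorithm draws two Gaussian points around the current one and moves to the better of them, even if both are worse than the current point. This is the classical $(1,2)$ evolution strategy \cite{Bey01} with a fixed step-size schedule. We analyze it through Ehrhard's inequality, which takes the place of the tangent ball and makes smoothness unnecessary. The bound has none of the extra logarithms of \cite{GKK19,GAL24,SX26}, and for latent dimension $k$ it becomes $O(kQ\log(R/\epsilon))$. We also show that the accept-if-better rule of GLD is optimal up to logarithmic factors when the level sets have pinched curvature (Theorem~\ref{thm:random}). This needs a new argument, because the proof in \cite{GKK19} measures progress by a convex function.

Finally, the same tools settle the comparison complexity of smooth quasi-convex minimization, and that of the level-set gap of \cite{SX26}, in high dimension (Theorem~\ref{thm:smooth}). Table~\ref{tab} summarizes the picture.

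\begin{table}[t]
\caption{Comparisons needed in high dimension. The first two rows ask for distance $\epsilon$ to the minimizer. The next two ask for a value within $\epsilon$ of the minimum, with $A=\beta R^2/\epsilon$.}\label{tab}
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Class & Complexity & Reference\\ \hline
Strongly convex, condition number $Q$ & $\widetilde O(n\sqrt Q\log(R/\epsilon))$ & \cite{RM26}, restarted\\ \hline
Sublevel sets with condition number $Q$ & $\Theta(nQ\log(R/\epsilon))$ & This paper\\ \hline
Smooth and convex & $\widetilde\Theta(n\sqrt A)$ & \cite{RM26,DDL26}\\ \hline
Smooth and quasi-convex & $\Theta(nA)$ & This paper\\ \hline
Level-set gap $\rho$, regular level sets & $\widetilde O(nR^2/\rho^2)$ & \cite{SX26}\\ \hline
Level-set gap $\rho$, convex sublevel sets & $\Theta(nR^2/\rho^2)$ & This paper\\ \hline
\end{tabular}
\end{center}
\end{table}

\section{Preliminaries}\label{sec:prelim}

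We write $\cB(c,r)$ for a closed Euclidean ball, $K_x=\{y:f(y)\le f(x)\}$ for the sublevel set at $x$, and $\inr K$ for the radius of a largest ball in $K$. The standard normal density and distribution function are $\varphi$ and $\Phi$. The condition number of an ellipsoid $\{q\le0\}$ is that of the Hessian of the quadratic $q$. A comparison returns the sign of $f(x)-f(y)$. Algorithms are Borel functions of their random seed and of past answers. The letters $c$ and $C$ denote positive absolute constants when they appear in bounds.

\begin{definition}
A function $f:\R^n\to\R$ is \emph{admissible} if it is continuous, its sublevel sets are convex, and every level set $\{f=t\}$ has Lebesgue measure zero.
\end{definition}

The last condition excludes plateaus, on which comparisons carry no information. We measure conditioning one sublevel set at a time.

\begin{definition}
Let $f$ be admissible with bounded sublevel sets, and let $Q\ge1$. In each item below, the condition is required at every $x$ that is not a minimizer.
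\begin{itemize}
\item $f$ is \emph{$Q$-ellipsoidal} if $K_x$ is an ellipsoid with condition number at most $Q$.
\item $f$ is \emph{$Q$-pinched} if $\cB(x-r\nu,r)\subseteq K_x\subseteq\cB(x-Qr\nu,Qr)$ for some unit vector $\nu$ and some $r>0$, both depending on $x$.
\item $f$ is \emph{$Q$-round} if $\diam K_x\le2\sqrt Q\,\inr K_x$.
\end{itemize}
\end{definition}

The inner ball in the second item is the one used in \cite{GKK19}, and the outer ball is the one used in geometric descent \cite{BLS15}. The three notions are ordered as follows.

\begin{lemma}\label{lem:classes}
A $Q$-ellipsoidal function is $Q$-pinched and $Q$-round. An $\alpha$-strongly convex, $\beta$-smooth function is $(\beta/\alpha)$-pinched. A $Q$-pinched function is $2Q$-round.
\end{lemma}

\begin{lemma}\label{lem:target}
If $f$ is $Q$-round, then for every $\rho>0$ some sublevel set contains a ball of radius $\rho$ and has diameter at most $2\sqrt Q\rho$. In particular, $f$ has a unique minimizer $x^*$.
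\end{lemma}

Our algorithms use only comparisons, so their guarantees extend to all strictly increasing transforms of these functions, continuous or not. All proofs are in the appendix.

\section{Analysis of Random Steps}\label{sec:analysis}

Without convexity, the value of $f$ says nothing about progress. As in the analysis of normalized gradient descent \cite{Nes84}, we fix a target sublevel set that contains a ball $\cB(z,\rho)$ and track the distance to $z$. We first show that selection pulls a Gaussian step towards $z$. We then choose the step size, and finally show that the resulting rate cannot be improved.

\subsection{Gaussian Sampling and Convex Sets}

The next lemma says that the part of a Gaussian inside a convex set leans towards every point that lies deep in the set. The pull does not weaken with the distance to that point, and the boundary may have corners.

\begin{lemma}\label{lem:drift}
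Let $K\ne\R^n$ be a convex set containing $\cB(c,r)$. Let $x\in\R^n$, $\sigma>0$ and $u\sim\cN(0,\bI)$, and define $g$ by $\Phi(g)=\Pr[x+\sigma u\in K]$. If $w$ satisfies $\lambda:=r-\sqrt{\|w-c\|^2+n\sigma^2}\ge0$, then
\[\E\big[\ip{u}{w-x}\,\one\{x+\sigma u\in K\}\big]\ \ge\ \varphi(g)\,(\lambda-\sigma g).\]
\end{lemma}

\subsection{Step Size}

A \emph{paired step} of size $\sigma$ from $x$ draws independent $u',u''\sim\cN(0,\bI)$ and moves to whichever of $x+\sigma u'$ and $x+\sigma u''$ has the smaller value. Selection lowers $\|x-z\|^2$ by about $\sigma\rho$, while the length of the step raises it by about $n\sigma^2$. The right size is therefore of order $\rho/n$.

\begin{theorem}\label{thm:hit}
There is an absolute constant $\gamma>0$ with the following property. Let $f$ be admissible, let $S=\{f\le t_0\}$ contain $\cB(z,\rho)$, and let $D\ge\max(\|x_0-z\|,\rho)$ and $\bar n\ge n$. Starting at $x_0$, take $H=\lceil4\bar nD^2/(\gamma\rho^2)\rceil$ paired steps of size $\sigma=\gamma\rho/\bar n$. Then some iterate lies in $S$ with probability at least $1-3e^{-\bar n}$.
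\end{theorem}

Allowing uphill moves is essential here. The gauge of the convex hull of $\cB(0,1)$ and $2e_1$ is $\frac94$-round, but at $2e_1$ an isotropic step of any size improves it with probability $e^{-\Omega(n)}$. Pinched level sets have no such corners, and on them the accept-if-better rule works as well.

\begin{theorem}\label{thm:step}
Let $f$ be $Q$-pinched with $Q\le n$. Suppose that $\cB(z,\rho)\subseteq K_x$ and $\|x-z\|^2\le32Q\rho^2$. Draw $i$ uniformly from $\{0,\dots,\lceil\log_2Q\rceil\}$ and $u\sim\cN(0,\bI)$, set $\sigma=2^{-i}\rho/(24n)$, and let $x^+$ be the better of $x$ and $x+\sigma u$. Then
\[\E\|x^+-z\|^2\le\Big(1-\frac{c}{nQ\log(2Q)}\Big)\|x-z\|^2.\]
\end{theorem}

\subsection{Lower Bounds}

We now state the main result.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,Q_0>0$ such that the following holds for all $Q\ge Q_0$ and $0<\epsilon\le RQ^{-4}$. Suppose that a randomized algorithm makes at most $N$ queries and, for every $Q$-ellipsoidal $f$ on $\R^n$ with $\diam K_{x_0}\le R$, returns a point within $\epsilon$ of $x^*$ with probability at least $\frac12$.
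\begin{enumerate}
\item[(a)] If the queries are comparisons and $n\ge Q\log Q$, then $N\ge c\,nQ\log(R/\epsilon)$.
\item[(b)] If the queries return exact values and $n\ge Q^3\log^2Q$, then $N\ge c\,nQ\log(R/\epsilon)$. If only $n\ge Q\log^2Q$, then $N\ge c\,nQ\log(R/\epsilon)/\log Q$.
\item[(c)] If each query returns the germ of $f$ at a point and $n\ge Q\log Q$, then $N\ge c\,Q\log(R/\epsilon)$.
\end{enumerate}
\end{theorem}

Part (c) shows that derivatives of any order do not restore the rate $\sqrt Q$.

The factors $Q$ and $n$ have separate sources. Consider an ellipsoid with short axes of length $1$ and long axes of length $\sqrt Q$. Inside it there is room for another ellipsoid in which one long axis has been made short and moved off center by many times its new length, while the other axes lose only an $O(1/Q)$ fraction of their length. We call this a \emph{gate}. It may be placed to the left or to the right, and the side cannot be seen from outside the previous ellipsoid. About $Q$ gates fit before the ellipsoid shrinks by half, which gives the factor $Q$. Revealing random signs one at a time is a classical device from nonsmooth optimization \cite{NY83}. Gates let us use it with no corners.

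To obtain the factor $n$, we write $x=(y,s)$ and tilt the long axes so that they follow the graph $y=\bG s$ of a hidden Gaussian matrix. An algorithm that passes $T$ gates must stay near this graph, so it has predicted $\bG s$ for $T$ vectors $s$. The unpredictable sides force these vectors to span a large volume. Predicting $\bG$ on such a family takes $\Omega(nT)$ bits. An exact value carries infinitely many bits, so for part (b) we arrange that it reveals only one linear measurement of $\bG$.

\section{Optimal Gradientless Algorithms}\label{sec:algorithms}

Both algorithms below run in $J=\lceil\log_2(R/\epsilon)\rceil$ phases, where $\epsilon\le R/2$, and halve the step size after each phase. They store $O(n)$ numbers and spend $O(n)$ arithmetic operations per comparison.

\subsection{Gradientless Descent with Paired Samples}

\begin{algorithm}[h]
\SetKwInOut{Input}{Input}
\caption{Gradientless Descent with Paired Samples (GLD-Pair)}\label{alg:pair}
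\Input{starting point $x=x_0$, bounds $R$ and $Q$, number of phases $J$, parameter $\bar n$}
\For{$j=0,\dots,J-1$}{
Set $\rho=2^{-j}R/(4\sqrt Q)$.\\
From $x$, take $\lceil144\bar nQ/\gamma\rceil$ paired steps of size $\gamma\rho/\bar n$.\\
Replace $x$ by the best point of this walk, its start included.\\
}
\Return{$x$}
\end{algorithm}

\begin{theorem}\label{thm:pair}
Let $f$ be $Q$-round and $\|x_0-x^*\|\le R$. With $\bar n=n+\log(3J/\delta)$, Algorithm~\ref{alg:pair} makes $O(\bar nQ\log(R/\epsilon))$ comparisons and returns a point within $\epsilon$ of $x^*$ with probability at least $1-\delta$.

If instead $f(x)=f_0(\bA^\top x)$, where $\bA\in\R^{n\times k}$ is unknown with orthonormal columns and $f_0$ is $Q$-round on $\R^k$, the same holds with $\bar n=k+\log(3J/\delta)$, distances being measured after applying $\bA^\top$.
\end{theorem}

For constant $\delta$ we have $\bar n=O(n)$ unless $\epsilon/R$ is doubly exponentially small in $n$, so this matches Theorem~\ref{thm:lower}. The low-rank bound is optimal in the same sense, by Theorem~\ref{thm:lower} in dimension $k$.

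\subsection{Gradientless Descent with a Random Radius}

The next algorithm follows the template of \cite{GKK19} and never moves uphill. It differs from their GLD-Fast in trying one radius from a geometric grid per iteration, rather than taking the best over the whole grid.

\begin{algorithm}[h]
\SetKwInOut{Input}{Input}
\caption{Gradientless Descent with a Random Radius (GLD-Random)}\label{alg:random}
\Input{starting point $x=x_0$, bounds $R$ and $Q$, number of phases $J$, phase length $H$}
\For{$j=0,\dots,J-1$}{
Set $\rho=2^{-j}R/\sqrt{32Q}$.\\
\For{$t=1,\dots,H$}{
Draw $i$ uniformly from $\{0,\dots,\lceil\log_2Q\rceil\}$ and $u\sim\cN(0,\bI)$.\\
Replace $x$ by $x+2^{-i}\rho u/(24n)$ if that point is better.\\
}}
\Return{$x$}
\end{algorithm}

\begin{theorem}\label{thm:random}
Let $f$ be $Q$-pinched with $Q\le n$ and $\diam K_{x_0}\le R$. With $H=\lceil CnQ\log(2Q)\log(32QJ/\delta)\rceil$, Algorithm~\ref{alg:random} makes $HJ$ comparisons and returns a point within $\epsilon$ of $x^*$ with probability at least $1-\delta$.
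\end{theorem}

\subsection{Smooth Quasi-Convex Functions}

Our results also apply when no condition number is given. Following \cite{SX26}, the \emph{level-set gap} of $x$ is the distance from $\{f=f(x)\}$ to the set of minimizers.

\begin{theorem}\label{thm:smooth}
Consider admissible functions with a minimizer in $\cB(x_0,R)$, and either of two tasks, to be solved with probability at least $\frac12$:
\begin{enumerate}
\item[(i)] given that $\nabla f$ is $\beta$-Lipschitz, find $x$ with $f(x)\le\min f+\epsilon$; here put $A=\beta R^2/\epsilon$;
\item[(ii)] find a point with level-set gap at most $\rho$; here put $A=R^2/\rho^2$.
\end{enumerate}
For $C\le A\le n$, the randomized complexity is $\Theta(nA)$ comparisons. With exact values and $A\ge C$, it is $\Theta(nA)$ if $n\ge A^3\log^2A$, and $\Omega(nA/\log A)$ if $n\ge A\log^2A$. The lower bounds hold for $C^\infty$ functions whose sublevel sets $K_x$ are ellipsoids.
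\end{theorem}

\section{Conclusion}

When only the sublevel sets are known to be well conditioned, $nQ$ comparisons per bit of accuracy are necessary and sufficient. The complexity is set by the aspect ratio of these sets, and it is the same for ellipsoids as for sets with corners. In this sense the optimality of random search suggested in \cite{GKK19} is correct, although it fails for convex functions.

Three questions remain. For exact values and $Q\log^2Q\le n<Q^3\log^2Q$, our stated bounds differ by a factor $\log Q$. For $Q\ge n$ and $\epsilon\le Rn^{-4}$, Theorem~\ref{thm:lower} gives $\Omega(n^2\log(R/\epsilon)/\log n)$ comparisons, and we have not determined the exact order. Finally, Theorem~\ref{thm:random} does not cover the best-of-all-radii rule of GLD-Search and GLD-Fast, whose behavior on pinched functions is open.

\appendix

\section{Proofs of Section~\ref{sec:prelim}}

If $f$ is admissible, then $\{f<t\}$ is convex and differs from $\{f\le t\}$ by a null set. It therefore contains the interior of $\{f\le t\}$. In particular, $x$ lies on the boundary of $K_x$. By continuity, $f$ is constant on that boundary.

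\begin{proof}[Proof of Lemma~\ref{lem:classes}]
Let $q$ be $\alpha$-strongly convex and $\beta$-smooth, and put $v=\nabla q(x)$. Completing the square in the two defining inequalities gives
\[\cB(x-v/\beta,\|v\|/\beta)\subseteq\{q\le q(x)\}\subseteq\cB(x-v/\alpha,\|v\|/\alpha).\]
This proves the second claim. Applied to a quadratic defining $K_x$, it shows that a $Q$-ellipsoidal function is $Q$-pinched. Such a function is $Q$-round because the axes of $K_x$ have ratio at most $\sqrt Q$.

Let $f$ be $Q$-pinched and let $\cB(z,\rho)$ be a largest ball in $K_x$. By maximality, it touches the boundary at points $z+\rho\nu_i$ such that $0$ is a convex combination of the unit vectors $\nu_i$. At such a point the inner ball has radius at most $\rho$, and the outer ball has normal $\nu_i$ because it contains $\cB(z,\rho)$. Hence every $y\in K_x$ satisfies $\|y-z+(Q-1)\rho\nu_i\|^2\le Q^2\rho^2$. Taking the convex combination of these inequalities gives $\|y-z\|^2\le(2Q-1)\rho^2$.
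\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:target}]
The function $z\mapsto\max_{\cB(z,\rho)}f$ is continuous with bounded sublevel sets. Let $t$ be its minimum. The set $\{f\le t\}$ contains a ball of radius $\rho$, so $t>\min f$. If it contained a larger ball, its interior would contain a closed ball of radius $\rho$, on which $f<t$. This contradicts the choice of $t$. So the inradius is exactly $\rho$, and roundness bounds the diameter. Letting $\rho\to0$ shows uniqueness.
\end{proof}

\section{Proofs of Section~\ref{sec:analysis}}

\subsection{Random Steps}

We use three published facts about $u\sim\cN(0,\bI)$.
\begin{itemize}
\item \cite{Ehr83} For convex sets $K_0,K_1$, the function $\theta\mapsto\Phi^{-1}(\Pr[u\in(1-\theta)K_0+\theta K_1])$ is concave on $[0,1]$.
\item \cite{Bor75} If $F$ is $\sigma$-Lipschitz and $F(u)$ has median $M$, then $\Pr[F(u)\le M+\lambda]\ge\Phi(\lambda/\sigma)$ for all $\lambda\ge0$.
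\item \cite{Kwa94} If $F$ is convex, the median of $F(u)$ is at most its mean.
\end{itemize}
The last two, applied to $F(u)=\|a+\sigma u\|$, give
\begin{equation}\label{eq:conc}
\Pr\Big[\|a+\sigma u\|\le\sqrt{\|a\|^2+n\sigma^2}+\lambda\Big]\ge\Phi(\lambda/\sigma)\qquad(\lambda\ge0).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
Let $P(y)=\Pr[y+\sigma u\in K]\in(0,1)$ and $\Psi=\Phi^{-1}\circ P$. The function $\Psi$ is smooth. It is concave by Ehrhard's inequality, applied to translates of $K/\sigma$. We have $\Psi(x)=g$, and $\Psi(w)\ge\lambda/\sigma$ by \eqref{eq:conc} with $a=w-c$. Differentiating the Gaussian density gives
\[\E\big[u\,\one\{x+\sigma u\in K\}\big]=\sigma\nabla P(x)=\sigma\varphi(g)\nabla\Psi(x).\]
The claim follows from $\ip{\nabla\Psi(x)}{w-x}\ge\Psi(w)-\Psi(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hit}]
Take $\gamma\le1/10$, so that $\sigma\sqrt n\le\rho/10$. Fix $x\notin S$, so that $\|x-z\|\ge\rho$. Let $u\in\{u',u''\}$ be the selected direction, and put $P_S(x)=\Pr[x+\sigma u'\in S]$. We first prove
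\begin{equation}\label{eq:pair}
\E\ip{u}{z-x}\ge\rho/2-2P_S(x)\|x-z\|.
\end{equation}
Ties have probability zero, so the left side equals $2\E\psi$, where
\[\psi=\E\big[\ip{u'}{z-x}\,\one\{x+\sigma u'\in K_{x+\sigma u''}\}\ \big|\ u''\big].\]
Define $g$ by $\Phi(g)=\Pr[x+\sigma u'\in K_{x+\sigma u''}\mid u'']$. The law of $f(x+\sigma u')$ has no atoms, so $\Phi(g)$ is uniform and $g$ is standard normal. Put $\psi_0=\varphi(g)(\rho-\sigma\sqrt n-\sigma g)$. Then
\[\E\psi_0=\frac{\rho-\sigma\sqrt n}{2\sqrt\pi}\ge\frac\rho4,\qquad\psi_0\le\varphi(0)\rho,\]
where the second bound uses $|g|\varphi(g)\le\varphi(0)$. If $x+\sigma u''\notin S$, then $K_{x+\sigma u''}$ contains $\cB(z,\rho)$, and Lemma~\ref{lem:drift} with $w=c=z$ gives $\psi\ge\psi_0$. Otherwise $\psi\ge-\varphi(0)\|x-z\|\ge\psi_0-\|x-z\|$. This proves \eqref{eq:pair}.

Write $x_{t+1}=x_t+\sigma u_t$ and $X_t=\ip{u_t}{z-x_t}$, and let $\E_t$ denote expectation given the first $t$ steps. Let $\tau$ be the first $t$ at which $x_t\in S$, or $\|x_t-z\|>2D$, or $t=H$. Each of the following holds with probability at least $1-e^{-\bar n}$.
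\begin{enumerate}
\item $\sum_{t<\tau}(X_t-\E_tX_t)\ge-CD\sqrt{H\bar n}$. Indeed, for $t<\tau$, $|X_t|$ is at most the larger absolute value of two centered Gaussians of variance at most $4D^2$. The martingale differences are therefore conditionally sub-Gaussian with parameter $O(D)$.
\item $\sum_{t<\tau}\|u_t\|^2\le4n\tau+4\bar n$. Indeed, $\E_te^{\|u_t\|^2/4}\le\E e^{(\|u'\|^2+\|u''\|^2)/4}=2^n$, so $\exp\sum_{i<t}(\|u_i\|^2/4-n)$ is a supermartingale.
\item Either $x_\tau\in S$ or $\sum_{t<\tau}P_S(x_t)\le\bar n$. Indeed, a step from $x_t$ avoids $S$ with probability $(1-P_S(x_t))^2\le e^{-P_S(x_t)}$. So $\one\{x_t\notin S\}\exp\sum_{i<t}P_S(x_i)$, stopped at $\tau$, is a supermartingale.
\end{enumerate}
Suppose that all three hold and $x_\tau\notin S$. Summing $\|x_{t+1}-z\|^2=\|x_t-z\|^2-2\sigma X_t+\sigma^2\|u_t\|^2$ and using \eqref{eq:pair},
\[\|x_\tau-z\|^2\le D^2-(\sigma\rho-4n\sigma^2)\tau+8\sigma D\bar n+2C\sigma D\sqrt{H\bar n}+4\sigma^2\bar n.\]
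Here $4n\sigma^2\le\sigma\rho/2$, $\sigma\bar n\le\gamma D$, and $\sigma\sqrt{H\bar n}\le\sqrt{5\gamma}\,D$. For a small enough absolute $\gamma$ we get $\|x_\tau-z\|^2\le\frac32D^2-\sigma\rho\tau/2$. This rules out $\|x_\tau-z\|>2D$, so $\tau=H$. But $\sigma\rho H/2\ge2D^2$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:step}]
Fix $\sigma$ in the grid. Let $\mathcal A$ be the event $x+\sigma u\in K_x$, and define $g$ by $\Phi(g)=\Pr[\mathcal A]$. Since $x$ is on the boundary of the convex set $K_x$, we have $g\le0$. The expected change in the squared distance is
\[\Gamma(\sigma)=-2\sigma\,\E[\ip{u}{z-x}\one_{\mathcal A}]+\sigma^2\,\E[\|u\|^2\one_{\mathcal A}].\]
By \eqref{eq:conc}, the quantiles of $\|u\|$ above the median are at most those of $\sqrt n+Z$, with $Z$ standard normal. Using also $\Phi(g)\le\sqrt{\pi/2}\,\varphi(g)$,
\[\E[\|u\|^2\one_{\mathcal A}]\le\E\big[(\sqrt n+Z)^2\one\{Z\ge|g|\}\big]=(n+1)\Phi(g)+(2\sqrt n+|g|)\varphi(g)\le(5n+|g|)\varphi(g).\]
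Lemma~\ref{lem:drift} with $w=c=z$ gives $\E[\ip{u}{z-x}\one_{\mathcal A}]\ge\varphi(g)(\rho/2+\sigma|g|)$. As $5n\sigma\le\rho$, it follows that $\Gamma(\sigma)\le0$ for every $\sigma$ in the grid.

It remains to find one radius that makes progress. Let $\nu$ and $r$ come from the pinching condition at $x$. Put $d=\|x-z\|$, $a=\ip{\nu}{x-z}$ and $\tilde r=\min(r,\rho)$. The outer ball contains $\cB(z,\rho)$, so
\[a\ge\rho,\qquad r\ge\rho/Q,\qquad d^2\le2Qra.\]
Together with $d^2\le32Q\rho^2$, these give $a^2/d^2\ge1/(32Q)$ and $\tilde ra\ge d^2/(32Q)$. The grid contains a $\sigma$ with $\tilde r/(48n)<\sigma\le\tilde r/(24n)$. Since $Q\le n$, it satisfies $n\sigma^2\le\tilde r^2a^2/(2d^2)$.

Apply Lemma~\ref{lem:drift} to the ball $\cB(x-\tilde r\nu,\tilde r)\subseteq K_x$ and the point $w=x+\theta(z-x)$, where $\theta=\tilde ra/d^2$. The squared distance from $w$ to the center is $\tilde r^2(1-a^2/d^2)$, so
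\[\lambda\ge\frac{\tilde r^2a^2/d^2-n\sigma^2}{2\tilde r}\ge\frac{\theta a}4.\]
Dividing by $\theta$, we get $\E[\ip{u}{z-x}\one_{\mathcal A}]\ge\varphi(g)a/4$.

The step lands in this ball if $\ip u\nu\le-\frac12$ and $\sigma\|u\|^2\le\tilde r$. Hence $\Pr[\mathcal A]\ge\Phi(-\frac12)-\frac1{24}>\frac14$, so $|g|\le1$ and $\varphi(g)\ge\frac14$. Since $6n\sigma\le a/4$,
\[\Gamma(\sigma)\le\sigma\varphi(g)\Big(-\frac a2+6n\sigma\Big)\le-\frac{\sigma a}{16}\le-\frac{c\,d^2}{nQ}.\]
Averaging over the $O(\log(2Q))$ radii completes the proof.
\end{proof}

\subsection{The Hard Functions}

It is enough to construct a nested sequence of ellipsoids, because the gaps can be filled in.

\begin{lemma}\label{lem:pencil}
Let $E_j=\{q_j\le0\}$, $j\ge-1$, be ellipsoids with condition number at most $Q$, each in the interior of the previous one. Suppose that $E_{-1}=\cB(x_0,R)$ and $\bigcap_jE_j=\{x^*\}$. Set $f(x^*)=0$, set $f(x)=\|x-x_0\|/R$ outside $E_{-1}$, and set
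\[f(x)=2^{-1-j-\theta_j(x)},\qquad\theta_j(x)=\frac{q_j(x)}{q_j(x)-q_{j+1}(x)},\qquad\text{for }x\in E_j\setminus E_{j+1}.\]
Then $f$ is $Q$-ellipsoidal.
\end{lemma}

\begin{proof}
On the closure of $E_j\setminus E_{j+1}$ we have $q_j\le0\le q_{j+1}$, and the two never vanish together. So $\theta_j$ is continuous there, and equals $0$ on $\partial E_j$ and $1$ on $\partial E_{j+1}$. Hence $f$ is continuous. For $\theta\in[0,1)$,
\[\{f\le2^{-1-j-\theta}\}=\{(1-\theta)q_j+\theta q_{j+1}\le0\},\]
as one checks separately inside $E_{j+1}$, outside $E_j$, and in between. A convex combination of positive definite matrices with condition number at most $Q$ has condition number at most $Q$. Each level set lies in a quadric and so is null.
\end{proof}

Our sequence consists of independent \emph{stages}, each leading from a ball to a smaller ball. We now describe one stage. From here on $Q$ exceeds a large absolute constant, and
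\[\eta=10^{-6},\qquad\mu=500/Q,\qquad\rho_j=(1+3\mu/\eta^2)^{-j/2}.\]
The stage has two integer parameters. The number of gates $T$ satisfies $\eta^2/\mu\le T\le\lceil\eta^2\mu^{-1}\log Q\rceil$. The block size $p$ satisfies $1\le p\le Q$ and $pT\le n/5$. Put
\[\ell=pT,\qquad m=n-\ell,\qquad\xi=\mu\eta^2\rho_T^2/4.\]
For large $Q$ we have $\rho_{j-1}\le2\rho_j$, $\rho_T\ge Q^{-2}$, $Q^{-6}\le\xi\le\mu/2$ and $T\le10^{-3}Q\log Q$.

Write $x=(y,s)\in\R^m\times\R^\ell$, and split the coordinates of $s$ into $T$ blocks of size $p$. Let $v_1,\dots,v_T$ be independent, with $v_j$ uniform among the $2p$ signed coordinate vectors of block $j$. Let $\bG\in\R^{m\times\ell}$ and a symmetric $\bM\in\R^{\ell\times\ell}$ be independent of the $v_j$ and satisfy
\begin{equation}\label{eq:G}
\|\bG\|\le3,\qquad\|\bG^\top\bG-\bM\|\le\xi
\end{equation}
in operator norm. Their distribution is chosen later. For $0\le j\le T$, let $\zeta_j=\sum_{i=1}^j\rho_iv_i$ and $z_j=(\bG\zeta_j,\zeta_j)$, and define $E_j=\{q_j\le0\}$ by
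\begin{equation}\label{eq:q}
q_j(y,s)=\|y\|^2-2y^\top\bG s+s^\top\bM s+\mu\|s-\zeta_j\|^2+\sum_{i\le j}\ip{v_i}{s-\zeta_j}^2-\eta^2\rho_j^2.
\end{equation}
The first three terms differ from $\|y-\bG s\|^2$ by at most $\xi\|s\|^2$. Finally, let $E_{-1}=\cB(0,\mu^{-1/2})$ and $E_{T+1}=\cB(z_T,\eta\rho_T/5)$, with the usual quadratics $q_{-1}$ and $q_{T+1}$.

\begin{lemma}\label{lem:geometry}
The sets $E_{-1},\dots,E_{T+1}$ are ellipsoids with condition number at most $Q$, each in the interior of the previous one. Moreover $E_0\subseteq\frac12E_{-1}$, and the radius of $E_{T+1}$ is at least $Q^{-3}$ times that of $E_{-1}$. For $0\le j\le T$ we have $z_j\in E_j$, and every $(y,s)\in E_j$ satisfies
\begin{equation}\label{eq:inside}
\|y-\bG s\|^2+\mu\|s-\zeta_j\|^2+\sum_{i\le j}\ip{v_i}{s-\zeta_j}^2\le2\eta^2\rho_j^2.
\end{equation}
\end{lemma}

\begin{proof}
The homogeneous quadratic part of $q_j$ is at most $12\|x\|^2$ and at least $\|y-\bG s\|^2+\frac\mu2\|s\|^2$. Since $\|x\|^2\le2\|y-\bG s\|^2+19\|s\|^2$, it is at least $\frac\mu{38}\|x\|^2$. So the condition number is at most $456/\mu\le Q$. Also $\|x\|^2\le38\eta^2/\mu$ on $E_0$, which gives $E_0\subseteq\frac12E_{-1}$.

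For $1\le j\le T$, put $b=\ip{v_j}{s}-\rho_j$. The $v_i$ are orthonormal and $\eta^2(\rho_{j-1}^2-\rho_j^2)=3\mu\rho_j^2$, so
\[q_j-q_{j-1}=b^2-2\mu\rho_jb-\mu\rho_j^2+3\mu\rho_j^2=(b-\mu\rho_j)^2+(2\mu-\mu^2)\rho_j^2>0.\]
Thus $E_j$ lies in the interior of $E_{j-1}$.

Whenever $\|s\|^2\le1/\mu$, replacing $\bM$ by $\bG^\top\bG$ in \eqref{eq:q} changes $q_j$ by at most $\eta^2\rho_T^2/4$. This applies on $E_j$ and gives \eqref{eq:inside}. Since $\|\zeta_j\|^2\le\eta^2/(3\mu)$, it also applies at $z_j$ and on $E_{T+1}$. Hence $q_j(z_j)<0$, and $q_T\le(\frac{12}{25}+\frac14-1)\eta^2\rho_T^2<0$ on $E_{T+1}$. The ratio of the two radii is $\eta\rho_T\sqrt\mu/5\ge Q^{-3}$.
\end{proof}

\subsection{The Cost of One Stage}

The \emph{record} of a point $x\notin E_T$ consists of $x$ and the numbers $q_{-1}(x),q_0(x),\dots,q_j(x)$, where $q_j(x)$ is the first positive one. It determines the value assigned to $x$ in Lemma~\ref{lem:pencil}. A \emph{strategy} for the stage makes adaptive queries and \emph{finishes} when a query contains a point of $E_T$. We consider three kinds of queries.
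\begin{itemize}
\item A comparison query has two points. Its answer is a fixed three-valued function of their records.
\item A value query has one point. Its answer is the record.
\item A local query has one point. Its answer is the list of polynomials $q_{-1},\dots,q_j$, with $j$ as in the record.
\end{itemize}
By fixing the random seed, we may assume that strategies are deterministic.

Fix a strategy with a finite budget. For $0\le j\le T$, let $x^j=(y_j,s_j)$ be the first queried point that lies in $E_j$, or $z_j$ if there is none. All answers received before such a point is queried concern points outside $E_j$, and so involve only $q_{-1},\dots,q_j$. Therefore
\begin{equation}\label{eq:adapted}
\text{given $\bG$ and $\bM$, the point $x^j$ is a function of $v_1,\dots,v_j$.}
\end{equation}
Put $w_j=(s_j-\zeta_j)/\rho_j$, and call an index $j\ge1$ \emph{good} if $\ip{v_j}{w_{j-1}}\le0$. Let $h=\lceil T/3\rceil$. If there are at least $h$ good indices, let $I$ consist of the first $h$, and let $\bD\in\R^{\ell\times h}$ and $\bB\in\R^{m\times h}$ have columns
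\[\Delta_j=\frac{s_j-s_{j-1}}{\rho_j}=v_j+w_j-\frac{\rho_{j-1}}{\rho_j}w_{j-1}\qquad\text{and}\qquad\frac{y_j-y_{j-1}}{\rho_j}\qquad(j\in I).\]
By \eqref{eq:inside}, each column of $\bG\bD-\bB$ has norm at most $3\sqrt2\,\eta$. So
\begin{equation}\label{eq:predict}
\|\bG\bD-\bB\|_F^2\le18\eta^2h.
\end{equation}
A strategy that finishes has thus predicted $\bG\bD$. We measure how hard this is by
\[V_d(\bD)=\prod_{d<i\le h}\big(1+\lambda_i(\bD^\top\bD)/\eta^2\big),\]
where $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues. Let $\Lambda=\log(2+Q/p)$ and $d_0=\lfloor c_0h/\Lambda\rfloor$, where $c_0$ is a small absolute constant. For large $Q$ we have $d_0\ge1$.

\begin{lemma}\label{lem:volume}
Fix $\bG$ and $\bM$ satisfying \eqref{eq:G}, and a strategy of any of the three kinds. With probability at least $0.98$ there are at least $h$ good indices, $V_0(\bD)\ge e^{21h}$, and $V_{d_0}(\bD)\ge e^{20h}$. In addition, $x^j\ne x^{j-1}$ for every good $j$.
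\end{lemma}

\begin{proof}
By \eqref{eq:adapted} and the symmetry of $v_j$, the index $j$ is good with probability at least $\frac12$ given $v_1,\dots,v_{j-1}$. By the Azuma--Hoeffding inequality, there are fewer than $h$ good indices with probability at most $e^{-T/18}\le0.01$.

Let $\bY=(\ip{v_i}{\Delta_j})_{i,j\in I}$. The $v_i$ are orthonormal, so $\bY^\top\bY\preceq\bD^\top\bD$, and it suffices to bound $V_0(\bY)$ and $V_{d_0}(\bY)$. By \eqref{eq:inside}, every good $j$ satisfies
\[\sum_{i<j}\ip{v_i}{\Delta_j}^2\le18\eta^2,\qquad\ip{v_j}{\Delta_j}\ge1-\sqrt2\,\eta\ge\tfrac12.\]
In particular $x^j\ne x^{j-1}$. Write $\bY=\bL+\bU$, where $\bU$ is the strictly upper triangular part. Then $\det\bL\ge2^{-h}$ and $\|\bU\|_F^2\le18\eta^2h$. The inequality of arithmetic and geometric means gives $V_0(\bU)\le19^h$. We have $\bL^\top\bL\preceq2\bY^\top\bY+2\bU^\top\bU$, and $\det(\bI+\mathbf P+\mathbf P')\le\det(\bI+\mathbf P)\det(\bI+\mathbf P')$ for positive semidefinite $\mathbf P,\mathbf P'$. Hence
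\[4^{-h}\le\det(\bL^\top\bL)\le(2\eta^2)^h\,V_0(\bY)\,V_0(\bU).\]
So $V_0(\bY)\ge(152\eta^2)^{-h}\ge e^{21h}$.

Next we bound the $d_0$ largest factors of $V_0(\bY)$. By \eqref{eq:adapted}, $w_j$ is independent of $v_{j+1},\dots,v_T$. So \eqref{eq:inside} gives
\[\E\sum_{i=1}^T\ip{v_i}{w_j}^2\le2\eta^2+\frac{\E\|w_j\|^2}p\le2\eta^2(1+Q/p).\]
Defining $\Delta_j$ by the same formula for all $1\le j\le T$, we get $\E\sum_{i,j=1}^T\ip{v_i}{\Delta_j}^2\le4T(1+Q/p)$. By Markov's inequality, with probability at least $0.99$ this sum, and hence $\|\bY\|_F^2$, is at most $1200he^\Lambda$. The function $d\mapsto d\log(1+a/d)$ is increasing for $a>0$, so on this event
\[\frac{V_0(\bY)}{V_{d_0}(\bY)}\le\Big(1+\frac{\|\bY\|_F^2}{d_0\eta^2}\Big)^{d_0}\le\exp\Big(\frac{c_0h}\Lambda\log\Big(1+\frac{1200\Lambda e^\Lambda}{c_0\eta^2}\Big)\Big).\]
Since $\Lambda\ge1$, the right side is at most $e^h$ for a small enough absolute $c_0$.
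\end{proof}

\begin{lemma}\label{lem:smallball}
Let $\mathbf Z\in\R^{m\times\ell}$ be Gaussian with any mean, and with covariance $1/m$ times the orthogonal projection onto a subspace of codimension at most $md$. If $\bD$ and $\bB$ are fixed and $V_d(\bD)\ge e^{20h}$, then
\[\Pr\big[\|\mathbf Z\bD-\bB\|_F^2\le18\eta^2h\big]\le e^{-mh}.\]
\end{lemma}

\begin{proof}
Let $\Sigma$ be the covariance of $\mathbf Z\bD$. In codimension zero, the eigenvalues of $m\Sigma$ are the $\lambda_i(\bD^\top\bD)$, each repeated $m$ times. The projection subtracts a positive semidefinite matrix of rank at most $md$. By interlacing, $\det(\bI+m\Sigma/\eta^2)\ge V_d(\bD)^m$. A Gaussian vector $X$ with covariance $\Sigma$ and any mean satisfies $\E e^{-t\|X\|^2/2}\le\det(\bI+t\Sigma)^{-1/2}$ for $t>0$. With $t=m/\eta^2$, Markov's inequality bounds the probability by $e^{9mh}V_d(\bD)^{-m/2}\le e^{-mh}$.
\end{proof}

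\begin{lemma}\label{lem:stage}
In each case below there is a distribution of $(\bG,\bM)$ satisfying \eqref{eq:G} under which every strategy finishes within $N_0$ queries with probability at most $0.1$.
\begin{enumerate}
\item[(a)] Comparison queries, with $p=1$, $n\ge5T$ and $N_0=\lfloor mh/4\rfloor\ge cnT$.
\item[(b)] Value queries, with $n\ge p^2Q\log^2Q$ and $N_0=md_0\ge cnT/\Lambda$.
\item[(c)] Local queries, with $p=1$, $n\ge5T$ and $N_0=h$.
\end{enumerate}
\end{lemma}

\begin{proof}
Give the strategy the budget $N_0$. Let $\Pr_0$ be the law under which $\bG$ has independent $\cN(0,1/m)$ entries. Its expected norm is at most $1+\sqrt{\ell/m}\le\frac32$ \cite[Theorem~7.3.1]{Ver18}, so $\Pr_0[\|\bG\|\le3]\ge\frac12$.

\smallskip
(a) Condition $\Pr_0$ on $\|\bG\|\le3$ and put $\bM=\bG^\top\bG$. The strategy is a ternary tree of depth $N_0$ with at most $2N_0$ points on each path. If it finishes, then $x^0,\dots,x^T$ are among the points on one path. There are at most $3^{N_0}(2N_0)^{T+1}$ such tuples, and the list of them does not depend on $\bG$.

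Fix $v_1,\dots,v_T$. Each tuple with at least $h$ good indices determines $\bD$ and $\bB$. By Lemma~\ref{lem:smallball} with $d=0$, the probability that \eqref{eq:predict} holds for some tuple with $V_0(\bD)\ge e^{20h}$ is at most
\[2\cdot3^{N_0}(2N_0)^{T+1}e^{-mh}\le2\exp(-0.7mh+8h\log m)\le0.01,\]
since $m\ge4T$ is large. But \eqref{eq:predict} always holds for the actual tuple. Together with Lemma~\ref{lem:volume}, this bounds the probability of finishing by $0.03$.

\smallskip
(b) We choose $\bM$ to be deterministic, so that \eqref{eq:q} is affine in $\bG$. By the usual volume bound, the symmetric matrices of norm at most $9$ are covered by $(1+18/\xi)^{\ell^2}$ operator-norm balls of radius $\xi$. Hence there is a fixed $\bM$ for which \eqref{eq:G} has $\Pr_0$-probability at least
\[\tfrac12(1+18/\xi)^{-\ell^2}\ge Q^{-7\ell^2}.\]
Use this $\bM$, and draw $\bG$ from $\Pr_0$ conditioned on \eqref{eq:G}.

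For the analysis, fix $v_1,\dots,v_T$ and run the strategy with $\bG$ drawn from $\Pr_0$ itself. Records are still defined by \eqref{eq:q}, provided that we read ``$x\in E_j$'' as ``$q_{-1}(x),\dots,q_j(x)\le0$''. The whole run is determined by the numbers $y^\top\bG s$ at the queried points. These are at most $md_0$ adaptively chosen linear measurements of $\bG$. Given their outcomes, $\bG$ is Gaussian with covariance $1/m$ times the projection onto the common kernel of the measurements. This standard fact (see \cite{TWW88}) follows by conditioning on one measurement at a time, since each is determined by the earlier outcomes.

Let $\mathcal F$ be the event that the strategy finishes, has at least $h$ good indices, and has $V_{d_0}(\bD)\ge e^{20h}$. The outcomes determine whether $\mathcal F$ occurs, and on $\mathcal F$ they determine $\bD$ and $\bB$. By Lemma~\ref{lem:smallball}, $\mathcal F$ and \eqref{eq:predict} hold together with $\Pr_0$-probability at most $e^{-mh}$. Under \eqref{eq:G}, the event $\mathcal F$ implies \eqref{eq:predict}. So under the conditioned law, $\mathcal F$ has probability at most
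\[e^{-mh}Q^{7\ell^2}\le\exp\big(-\tfrac4{15}nT+0.007\,nT\big)\le0.01.\]
Here we used $p^2T\log Q\le10^{-3}n$. Lemma~\ref{lem:volume} again bounds the probability of finishing by $0.03$.

\smallskip
(c) Use the distribution from (a). If the strategy finishes, then for every good $j$ it enters $E_j$ strictly later than $E_{j-1}$. With probability at least $0.98$ there are $h$ good indices, and then finishing takes more than $h$ queries.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $T=\lceil\eta^2\mu^{-1}\log Q\rceil$. Take $p=\lfloor Q\rfloor$ for the first claim of (b), so that $\Lambda\le\log4$, and $p=1$ otherwise. In each case the hypothesis on $n$ implies the one in Lemma~\ref{lem:stage}.

Draw an infinite sequence of independent stages. Translate and scale them so that the first begins with $\cB(x_0,R)$ and each later one begins with the final ball of its predecessor. By Lemmas~\ref{lem:pencil} and~\ref{lem:geometry}, the combined sequence defines a $Q$-ellipsoidal function $f$. The point $x_0$ lies in the ellipsoid $E_0$ of the first stage, so $\diam K_{x_0}\le R$.

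Let $J=\lfloor\log(R/2\epsilon)/(3\log Q)\rfloor$. Since $\epsilon\le RQ^{-4}$, we have $J\ge\max(1,\log(R/\epsilon)/(8\log Q))$. The final ball of stage $J$ has radius at least $2\epsilon$, and $x^*$ lies in the concentric ball of half that radius. So every point within $\epsilon$ of $x^*$ lies in the ellipsoid $E_T$ of stage $J$.

Count the algorithm's output as one more query. Let $\tau_e$ be the index of the first query containing a point of the ellipsoid $E_T$ of stage $e$, with $\tau_0=1$ and with $\tau_e=\infty$ if there is none. Call stage $e$ \emph{short} if $\tau_{e-1}<\infty$ and $\tau_e<\tau_{e-1}+N_0$.

Condition on the seed and on the stages before $e$. This determines the run up to the choice of query $\tau_{e-1}$. From then until query $\tau_e$, every answer can be computed from the answer to the corresponding query in stage $e$. So the algorithm acts as a strategy for that stage, and by Lemma~\ref{lem:stage} the stage is short with probability at most $0.1$.

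By Markov's inequality, more than half of the first $J$ stages are short with probability at most $0.2$. The algorithm succeeds with probability at least $\frac12$, so some successful run has at least $J/2$ stages that are not short. In that run $N\ge\tau_J-1\ge N_0J/2$. Since $TJ\ge cQ\log(R/\epsilon)$, the values of $N_0$ in Lemma~\ref{lem:stage} give all three parts.
\end{proof}

\section{Proofs of Section~\ref{sec:algorithms}}

\begin{proof}[Proof of Theorem~\ref{thm:pair}]
Let $R_j=2^{-j}R$, and suppose that phase $j$ starts within $R_j$ of $x^*$. By Lemma~\ref{lem:target}, some sublevel set $S$ of diameter at most $R_j/2$ contains a ball $\cB(z,\rho)$. It also contains $x^*$, so the phase starts within $D=3R_j/2$ of $z$. As $D^2/\rho^2=36Q$, Theorem~\ref{thm:hit} shows that the walk meets $S$ except with probability $3e^{-\bar n}\le\delta/J$. Its best point then lies in $S$, within $R_{j+1}$ of $x^*$. A union bound over the phases gives the guarantee. Each step costs two comparisons, one to move and one to update the best point.

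In the low-rank case, the comparisons depend only on the projected points, and $\bA^\top u$ is a standard Gaussian vector in $\R^k$. The projected iterates are therefore a run of the same algorithm on $f_0$ in dimension $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Suppose that $\diam K_x\le R_j=2^{-j}R$ at the start of phase $j$. This remains true during the phase, because the algorithm never moves uphill. By Lemmas~\ref{lem:classes} and~\ref{lem:target}, some sublevel set $S$ of diameter at most $R_j/2$ contains a ball $\cB(z,\rho)$. An iterate in $S$ stays there. An iterate $x\notin S$ has $S\subseteq K_x$ and $\rho^2\le\|x-z\|^2\le R_j^2=32Q\rho^2$, so Theorem~\ref{thm:step} applies to it. Hence the last iterate $x_H$ of the phase satisfies
\[\rho^2\,\Pr[x_H\notin S]\le\E\big[\|x_H-z\|^2\one\{x_H\notin S\}\big]\le\Big(1-\frac c{nQ\log(2Q)}\Big)^H32Q\rho^2\le\frac{\delta\rho^2}J.\]
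If $x_H\in S$, then $\diam K_{x_H}\le R_{j+1}$. Take a union bound over the phases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
For the upper bounds, put $\rho=\sqrt{2\epsilon/\beta}$ in task (i). Apply Theorem~\ref{thm:hit} with $z$ a minimizer in $\cB(x_0,R)$, $t_0=\max_{\cB(z,\rho)}f$, $D=R$ and $\bar n=n+2$, and return the best iterate. This takes $O(nA)$ comparisons. In task (i), smoothness gives $t_0\le\min f+\epsilon$. In task (ii), the level set of any point of $S$ meets $\cB(z,\rho)$ by the intermediate value theorem.

For the lower bounds, use a single stage with $T=\lceil\eta^2/\mu\rceil$, scaled so that $E_{-1}=\cB(x_0,R)$. Now $\rho_T\ge e^{-2}$, so the final ball $\cB(z,r)$ has a deterministic radius $r\ge cR/\sqrt Q$. Let $\omega$ be a $C^\infty$ function that is $0$ on $(-\infty,0]$, is $1$ on $[1,\infty)$, and is strictly increasing in between. Extend the function $\theta_j$ of Lemma~\ref{lem:pencil} by $0$ outside $E_j$ and by $1$ on $E_{j+1}$. Define
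\[f(x)=c_1\beta r^2\,\omega\Big(\frac{\|x-z\|^2}{r^2}\Big)+\kappa\Big[\sum_{j=-1}^T\omega\big(1-\theta_j(x)\big)+\omega\Big(1-\frac{R^2}{\|x-x_0\|^2}\Big)\Big],\]
where the last term is $0$ on $\cB(x_0,R)$, and where $\beta=1$ in task (ii). The terms vary on disjoint shells. As in Lemma~\ref{lem:pencil}, $f$ is admissible and the sets $K_x$ with $x\ne z$ are ellipsoids.

Each term is $C^\infty$. Indeed, $q_j/(q_j-q_{j+1})$ is smooth near the closure of $E_j\setminus E_{j+1}$, and it may replace $\theta_j$ there without changing $\omega(1-\theta_j)$. For a small absolute $c_1$, the Hessian of the first term has norm at most $\beta/2$. The Hessian of the bracket is bounded uniformly over $x$ and over the compact set of possible $(\bG,\bM,v_1,\dots,v_T)$. So one deterministic $\kappa>0$ makes $\nabla f$ $\beta$-Lipschitz for every instance. Outside $E_T$, the value of $f$ is a fixed function of the record.

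The minimum of $f$ is $0$, attained only at $z$. Outside $\cB(z,r)$ we have $f\ge c_1\beta r^2$, and the level-set gap is at least $r$. Choose $Q=c_2A$, with an absolute $c_2\le1$ small enough that $c_1\beta r^2>\epsilon$ in task (i) and $r>\rho$ in task (ii). A correct output must then lie in $E_T$. Since $5T\le Q\le A$ and $T\ge cA$, Lemma~\ref{lem:stage} with $p=1$ or $p=\lfloor Q\rfloor$ gives the stated bounds.
\end{proof}

\end{document}
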